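# When the Moduli Run Out: The Asymptotic GEMM Count of Ozaki II on Integer Formats, and a Scheme That Needs Fewer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozaki scheme II assembles a $p$-bit matrix product from low-precision GEMMs modulo coprime moduli. Mazumder, Calotoiu and Hoefler pose the least GEMM count of this family as a combinatorial program and certify its FP4 optimum on a restricted set of moduli. We prove a lower bound for every modulus and every finite integer alphabet, an analogue of the Alder–Strassen theorem for arbitrary lookup tables. It gives the asymptotic value of the program for a format of $s$ consecutive integers with exact accumulation. Let $s\to\infty$ and $p/\log_2 s\to\infty$, with inner dimension $2\le K\le 2^{o(p)}$. If $s^{n-1}\ll p\ll s^n$ for a fixed $n$, the least count is $(4-2/n+o(1))\,p/\log_2 s$.

The family is not optimal once $p\gg s$. If also $\log K\le s^{o(1)}$, converting the operands to algebraic integers gives the same precision with $(2+o(1))\,p/\log_2 s$ GEMMs, however fast $p$ grows. That count is optimal among entrywise schemes that multiply their converted operands exactly. The separation is asymptotic and counts GEMMs only.

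## I. Introduction

Ozaki II [1] spends one low-precision GEMM per modulus, as long as the format has a value in every residue class. Such moduli are few. They supply about 362 bits on INT8 [2] and fewer than 19 on FP4 [3], while an FP64 product at inner dimension $2^{14}$ needs 121. The FP8, FP4 and multiple-precision INT8 schemes therefore add larger moduli, at three or more GEMMs each [2]–[4].

Mazumder, Calotoiu and Hoefler [5] collect all ways of doing this into one family, with arbitrary moduli, lookup tables and weights, and ask for its least GEMM count. They show that 59 is least for FP64 on FP4 at inner dimension $2^{14}$, provided every modulus is at most 474 or is a prime up to 246,568,393. Their counting bound, which holds for all moduli, is about $2p/\log_2 s$ at precision $p$ on a format of $s$ values.

Two questions remain. First, is the extra cost of large moduli necessary within the family? A composite modulus might share GEMMs among its prime factors, and powers of a small prime never run out. Second, if the cost is necessary there, can a scheme outside the family avoid it?

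We answer both affirmatively for integer formats, in the limit stated in Section II-C. Table I gives the result.

**Table I.** Least GEMM count divided by $p/\log_2 s$, in the limit (2), with exact accumulation and fixed $n$. The last column also assumes $\log K\le s^{o(1)}$.

| Precision | Ozaki II family | All schemes of Section II-A |
|---|---|---|
| $p\ll s$ | $2$ | $2$ |
| $s\ll p\ll s^2$ | $3$ | $2$ |
| $s^2\ll p\ll s^3$ | $10/3$ | $2$ |
| $s^{n-1}\ll p\ll s^n$ | $4-2/n$ | $2$ |
| above every power of $s$ | at least $4$ | $2$ |

### A. Contributions

1. A lower bound on the GEMMs that a modulus needs, for every modulus and every finite integer alphabet, proved without search (Theorem 1).
2. The asymptotic value of the program of [5] on integer formats in the polynomial ranges of Table I, and across the first transition (Theorem 2). Encoding many entries jointly does not restore the constant 2 (Corollary 1).
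3. A residue scheme over number fields whose constant stays at the optimum 2 (Theorem 3). In the setting of Table I, it beats every member of the family by a factor of at least $3/2-o(1)$ when $p\gg s$. The factor is at least $2-o(1)$ when $p$ exceeds every power of $s$.

## II. Background

### A. Emulation Problem

Logarithms are to base two unless marked, and $z_+=\max\{z,0\}$. We write $\omega(m)$ for the number of distinct prime factors of $m$, and $\pi(y)$ for the number of primes up to $y$.

An **alphabet** is a set $S$ of $s\ge2$ integers, and $w=\log s$. A low-precision GEMM multiplies two matrices with entries in $S$. We take its sums to be exact.

Let $A$ be $M\times K$ and $B$ be $K\times N$, with $K\ge2$. After scaling rows and columns, their entries lie in $[-1,1]$. A **scheme** of integer precision $p\ge1$ with $Q$ GEMMs consists of

- **conversions** $\rho_A,\rho_B:[-1,1]\to\mathbb R$, each moving every point by at most $2^{-p}$;
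- **tables** $\alpha_k,\beta_k:[-1,1]\to S$ for $k=1,\dots,Q$.

For every row $a$ and column $b$, the $Q$ outputs $\sum_h\alpha_k(a_h)\beta_k(b_h)$ must determine $\sum_h\rho_A(a_h)\rho_B(b_h)$, by any decoder. Before the final rounding, each entry of the result is then within $K(2^{1-p}+4^{-p})$ of that of $AB$. Write $Q^{\mathrm{all}}$ for the least $Q$ of a scheme.

### B. Forms and Channels

Following [5], a **form of rank $r$ modulo $m$** consists of maps $\alpha,\beta:\mathbb Z/m\to S^r$ and integer weights $\lambda_k$ such that

$$
\sum_{k=1}^r\lambda_k\,\alpha_k(t)\,\beta_k(u)\equiv t\cdot u\pmod m\qquad\text{for all }t,u. \tag{1}
$$

More generally, a **row form of length $\kappa$** takes $t,u\in(\mathbb Z/m)^\kappa$, with the inner product on the right of (1). It encodes $\kappa$ entries jointly and does the work of $r/\kappa$ GEMMs. A form is the case $\kappa=1$.

A **channel** is a modulus with a form. A **configuration** is a set of channels with pairwise coprime moduli, and its count $Q$ is the sum of their ranks. Ozaki II converts $t$ to $2^{-p}\operatorname{trunc}(2^pt)$ and requires the product $P$ of the moduli to satisfy

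$$
P>2^W,\qquad W=2p+\log(2K).
$$

Write $Q^\star$ for the least count of such a configuration. This is the program of [5] without its accumulator constraints, so lower bounds on $Q^\star$ also hold with them. Clearly $Q^{\mathrm{all}}\le Q^\star$.

Multiplying each channel's weights by its Chinese remainder idempotent turns a configuration into a single form of rank $Q$ modulo $P$. By (1) the map $\alpha$ is injective, which gives the **counting bound** $Q^\star\ge W/w$.

### C. The Limit

An **integer format** is an alphabet $\{-\lfloor s/2\rfloor,\dots,\lceil s/2\rceil-1\}$. Our asymptotic statements concern integer formats, along any sequence of $(s,p,K)$ with

$$
s\to\infty,\qquad p/w\to\infty,\qquad \log K=o(p). \tag{2}
$$

Then $W=(2+o(1))p$. We write $x\ll y$ for $x=o(y)$.

## III. A Lower Bound at Every Modulus

Put $X=2(\max S-\min S)$ and $\nu(d)=\max\{1,X/d\}$. A class modulo $d$ contains at most $\nu(d)$ members of $S$. Indeed, it contains at most one if $d>X/2$, and at most $X/(2d)+1\le X/d$ otherwise. An integer format has $X<2s$.

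**Theorem 1.** *Let $S$ be any alphabet and $m\ge2$.*

*(a) Every row form of length $\kappa$ and rank $r$ modulo $m$ satisfies*

$$
r\ \ge\ \kappa\,\bigl(2\log_X m-\omega(m)\bigr).
$$

*(b) Let $n\ge2$ be an integer and $y\ge s^{n-1}$. Suppose the members of $S$ are distinct modulo every prime above $y$. Then the rank of every form modulo $m$ can be written $r=r_0+r_1$, with $r_0,r_1\ge0$, so that*

$$
m^2\ \le\ s^{\frac{2n}{2n-1}r_1}\,\min\bigl\{s^{2r_0},\ X^{r_0+\pi(y)}\bigr\}. \tag{3}
$$

The proof identifies both operands by revealing their table values, one prime of $m$ at a time. It reads the tables of one operand forwards and those of the other backwards. In a suitable order, each GEMM then reveals at most $\log X$ bits of the two operands together, apart from a surplus of $\kappa\log X$ bits per prime.

### A. Fixing Residues One Prime at a Time

Start with $T=U=(\mathbb Z/m)^\kappa$, and process the primes of $m$ in any order. Let $\ell$ be the current prime, $\ell^e$ its exact power in $m$, and $R=\mathbb Z/\ell^e$.

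The **depth** of coordinate $k$ is the integer $c_k\ge0$ such that $\lambda_k$ has additive order $\ell^{c_k}$ in $R$. The pairing

$$
\langle \xi,\zeta\rangle=\sum_k\lambda_k\xi_k\zeta_k\in R
$$

is well defined on $\Gamma=\bigoplus_k\mathbb Z/\ell^{c_k}$.

Let $N_A(\ell)$ and $N_B(\ell)$ be the sizes of the images of $\alpha(T)$ and $\beta(U)$ in $\Gamma$. To process $\ell$, replace $T$ and $U$ by largest fibers of these maps. By (1), the members of a fiber agree modulo $\ell^e$. Both sets therefore end as single points, and

$$
m^{2\kappa}\le\prod_{\ell\mid m}N_A(\ell)\,N_B(\ell). \tag{4}
$$

Let $q_k$ be the product of the powers $\ell^{c_k}$ from the primes already processed. It is coprime to the current prime. The table $\alpha_k$ is constant modulo $q_k$ on $T$, and so is $\beta_k$ on $U$.

### B. Pivots

Consider $T$ and $U$ just before $\ell$ is processed. Let $\mathcal X\subseteq\Gamma$ be the subgroup generated by the differences $\alpha(t)-\alpha(t')$ with $t,t'\in T$. Define $\mathcal Y$ in the same way from $\beta$ and $U$.

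There are homomorphisms $\varphi:\mathcal X\to R^\kappa$ and $\psi:\mathcal Y\to R^\kappa$ with

$$
\langle \xi,\beta(u)\rangle=\varphi(\xi)\cdot u,\qquad
\langle\alpha(t),\zeta\rangle=t\cdot\psi(\zeta),\qquad
\langle \xi,\zeta\rangle=\varphi(\xi)\cdot\psi(\zeta) \tag{5}
$$

for all $t,u\in(\mathbb Z/m)^\kappa$, including those outside $T$ and $U$. For the generators this is (1), with $\varphi(\alpha(t)-\alpha(t'))=t-t'$ and likewise for $\psi$. It extends to sums because the first two identities determine $\varphi(\xi)$ and $\psi(\zeta)$ uniquely.

Number the coordinates, for this prime, so that $c_1\le\dots\le c_r$. Define the **pivots** $a_k,b_k\in\{0,\dots,c_k\}$ by

$$
\{\xi_k:\ \xi\in\mathcal X,\ \xi_j=0\text{ for }j<k\}=\ell^{a_k}\mathbb Z/\ell^{c_k}\mathbb Z,
$$

$$
\{\zeta_k:\ \zeta\in\mathcal Y,\ \zeta_j=0\text{ for }j>k\}=\ell^{b_k}\mathbb Z/\ell^{c_k}\mathbb Z .
$$

Among these vectors choose $\xi^{(k)}$ and $\zeta^{(k)}$ with $k$th coordinates $\ell^{a_k}$ and $\ell^{b_k}$.

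**Lemma 1.** *For every real $v\ge0$,*

$$
\sum_k\bigl(\min\{c_k,v\}-a_k-b_k\bigr)_+\le\kappa v .
$$

*Proof.* Both sides are affine in $v$ between consecutive integers, so let $v$ be an integer. The vector $\zeta^{(k)}$ is supported on coordinates of depth at most $c_k$, so $\ell^{c_k}\zeta^{(k)}=0$. Hence

$$
h_k=\ell^{(c_k-v)_+}\,\psi(\zeta^{(k)})
$$

is annihilated by $\ell^v$. Let $H_k$ be the subgroup of $R^\kappa$ generated by $h_1,\dots,h_k$. Then $|H_r|\le\ell^{\kappa v}$.

Consider the homomorphism $h\mapsto\varphi(\xi^{(k)})\cdot h$. By (5) it vanishes on $H_{k-1}$, since $\xi^{(k)}$ and $\zeta^{(j)}$ have disjoint supports for $j<k$. At $h_k$ it takes the value $\lambda_k\ell^{a_k+b_k+(c_k-v)_+}$, whose order is

$$
\ell^{(\min\{c_k,v\}-a_k-b_k)_+}.
$$

The index $[H_k:H_{k-1}]$ is at least this order. Multiplying the indices proves the lemma. ∎

### C. Proof of Theorem 1(a)

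Suppose the images of $\alpha(t)$ and $\alpha(t')$, for $t,t'\in T$, agree in all coordinates of $\Gamma$ before $k$. Then $\alpha_k(t)\equiv\alpha_k(t')$ modulo $\ell^{a_k}$, and hence modulo $q_k\ell^{a_k}$. Given the earlier coordinates, coordinate $k$ therefore takes at most

$$
A_k=\min\{\ell^{c_k-a_k},\ \nu(q_k\ell^{a_k})\}
$$

values. Thus $N_A(\ell)\le\prod_kA_k$. Reading the coordinates backwards gives $N_B(\ell)\le\prod_kB_k$, where $B_k$ has $b_k$ in place of $a_k$.

Put $v=\log_\ell X$ and $g_k=(\min\{c_k,v\}-a_k-b_k)_+$. We claim

$$
A_kB_k\le\ell^{g_k}\,\frac{\nu(q_k)}{\nu(q_k\ell^{c_k})}. \tag{6}
$$

Drop the index $k$. There are two cases.

- If $q\ell^c\le X$, then $c\le v$ and the quotient in (6) is $\ell^c$. Also $AB\le\ell^{2c-a-b}\le\ell^{c+g}$.
- If $q\ell^c>X$, the quotient is $\nu(q)$. When $\nu(q\ell^a)=1$ or $\nu(q\ell^b)=1$, we have $AB\le\nu(q)$. Otherwise $AB\le(X/q)^2\ell^{-a-b}$. This is at most $\nu(q)\ell^g$, because $X/q\le\min\{\ell^c,X\}=\ell^{\min\{c,v\}}$.

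Lemma 1 gives $\prod_k\ell^{g_k}\le X^\kappa$ at each prime. As the primes are processed, the quotients in (6) at one coordinate telescope to at most $\nu(1)=X$. So (4) gives $m^{2\kappa}\le X^{r+\kappa\omega(m)}$. ∎

### D. Proof of Theorem 1(b)

Now $\kappa=1$. Process the primes above $y$ first. Call a coordinate **fixed** once it has had positive depth at one of them. The members of $S$ are distinct modulo that prime. So the two tables of a fixed coordinate are constant on $T$ and $U$, and it contributes a factor 1 to all later counts.

At a prime $\ell>y$, let $G$ be the set of coordinates of positive depth that are not yet fixed. All vectors of $\mathcal X$ and $\mathcal Y$ are supported on $G$. In the count of Section III-C, a coordinate $k\in G$ contributes to $N_A(\ell)$ a factor of at most $s$ if $a_k=0$, and 1 otherwise. The same holds for $N_B(\ell)$ and $b_k$.

By Lemma 1 at $v=1$, at most one $k\in G$ has $a_k=b_k=0$. If there is none, then $N_A(\ell)N_B(\ell)\le s^{|G|}$.

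If there is such a $k$, the bound is $s^{|G|+1}$, and we show that $|G|\ge2n-1$. By (5),

$$
\varphi(\xi^{(k)})\,\psi(\zeta^{(k)})=\lambda_k\ne0\quad\text{in }R,
$$

so both factors are nonzero. As $u$ runs over all of $\mathbb Z/m$, the quantity $\langle \xi^{(k)},\beta(u)\rangle=\varphi(\xi^{(k)})u$ therefore takes at least $\ell>s^{n-1}$ values. It depends only on the $\beta_j(u)\in S$ with $j\in G$ and $j\ge k$. So $G$ has at least $n$ members $j\ge k$. The same argument with $\langle\alpha(t),\zeta^{(k)}\rangle$ gives at least $n$ members $j\le k$. Hence $|G|\ge2n-1$.

In both cases

$$
N_A(\ell)N_B(\ell)\le s^{\frac{2n}{2n-1}|G|}.
$$

The sets $G$ of different primes are disjoint. Let $r_1$ be their total size and $r_0=r-r_1$. After the primes above $y$,

$$
m^2\le s^{\frac{2n}{2n-1}r_1}\,|T|\,|U|.
$$

The maps $\alpha$ and $\beta$ are injective and now vary in only $r_0$ coordinates, so $|T||U|\le s^{2r_0}$. At most $\pi(y)$ primes remain. Processing them, with (6) at the $r_0$ coordinates that are not fixed, gives $|T||U|\le X^{r_0+\pi(y)}$. ∎

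## IV. Solving the Program

**Theorem 2.** *For integer formats in the limit (2), the following hold.*

*(a) Fix $n\ge1$. If $s^{n-1}\ll p\ll s^n$, then*

$$
Q^\star=\Bigl(4-\frac2n+o(1)\Bigr)\frac pw .
$$

*The lower bound needs only $s^{n-1}\ll p$.*

*(b) If $p\ll s^2$, then*

$$
Q^\star=\frac{1+o(1)}{w}\,\max\Bigl\{2p,\ 3p-\frac{s}{2\ln2}\Bigr\}.
$$

### A. Lower Bounds

For $n=1$, part (a) is the counting bound. For $n\ge2$, apply (3) with $m=P$ and $y=s^{n-1}$. For large $s$ we have $X<2s\le s^{2n/(2n-1)}$, so

$$
2W\le\frac{2n}{2n-1}\,wQ+(w+1)\,\pi(s^{n-1}).
$$

The last term is $O(s^{n-1})=o(p)$ by the prime number theorem. Since $W=(2+o(1))p$, this gives the lower bound in (a).

For (b), take $n=2$ and $y=s$. The minimum in (3) is at most the geometric mean of its two terms with weights $1/3$ and $2/3$. So $P^2\le(2s)^{4Q/3+2\pi(s)/3}$, and

$$
Q\ge\frac{3W}{2(w+1)}-\frac{\pi(s)}2,\qquad \pi(s)=(1+o(1))\frac{s}{w\ln2}.
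$$

Use this when $p\ge s/(2\ln2)$, where its error terms are $o(p/w)$. Use the counting bound otherwise.

### B. Matching Configurations

Toom forms [5] attain these bounds. Let $b=\lfloor s/(4(2n)^n)\rfloor$, and let $\ell$ be a prime in $(b^n/2,b^n]$. Write each $t\in\{0,\dots,\ell-1\}$ as $f_t(b)$, where $f_t$ has degree below $n$ and coefficients in $\{0,\dots,b-1\}$.

Take both tables to be the values $f_t(0),\dots,f_t(2n-2)$. These lie in $[0,s/4]$, hence in $S$. For large $s$ the $2n-1$ points are distinct modulo $\ell$. Interpolation over $\mathbb Z/\ell$ then writes $f_t(b)f_u(b)$ as a fixed combination of the products $f_t(x)f_u(x)$. This is a form of rank $2n-1$.

Each such prime supplies $nw-O(1)$ bits, and together they supply $\Theta(s^n)$ bits. If $p\ll s^n$, then $(1+o(1))W/(nw)$ of them meet the window. This proves (a).

For (b), first take primes in $(s/w,s]$, at rank one. Each supplies $(1-o(1))w$ bits, and together they supply $\theta=(1+o(1))s/\ln2$ bits. If the window is not yet met, continue with the forms above at $n=2$. The count is

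$$
\frac{1+o(1)}{w}\Bigl(\min\{W,\theta\}+\tfrac32(W-\theta)_+\Bigr),
$$

which is the stated value. ∎

### C. Encoding Entries Jointly

**Corollary 1.** *Fix $\gamma>1$. For integer formats in the limit (2) with $p\ge s^\gamma$, every row form modulo any $P>2^W$, of any length $\kappa$, has*

$$
\frac r\kappa\ge\Bigl(4-\frac2\gamma-o(1)\Bigr)\frac pw .
$$

*Proof.* The standard bound on $\omega$ is $\omega(P)\le(1+o(1))\log P/\log\log P$, and $\log\log P\ge\log W\ge\gamma w$. Theorem 1(a) gives $r/\kappa\ge(2-1/\gamma-o(1))(\log P)/w$. ∎

## V. A Scheme Outside the Family

By Theorem 1(a), the saving below $2\log_X P$ is at most one GEMM per prime factor of $P$. The ring $\mathbb Z$ has too few small primes to keep that saving up. In a number field of degree $d$, one rational prime can split into $d$ primes, each with the same small residue field.

*Example 1.* The FP4 alphabet $\{0,\pm1,\pm2,\pm3,\pm4,\pm6,\pm8,\pm12\}$ meets every class modulo 11 and 13. Over $\mathbb Z[\sqrt3]$ these two primes give four channels of one GEMM each. They send $x+y\sqrt3$ to $x\pm5y$ modulo 11 and to $x\pm4y$ modulo 13.

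**Theorem 3.** *For integer formats in the limit (2), with $\log K\le s^{o(1)}$ and no upper limit on $p$,*

$$
Q^{\mathrm{all}}=(2+o(1))\,\frac pw .
$$

### A. The Window over a Number Field

Let $F$ be a totally real field of degree $d$, with ring of integers $\mathcal O$ and embeddings $\sigma_1,\dots,\sigma_d$. Its **root discriminant** is $\delta=|\operatorname{disc}F|^{1/d}$.

**Lemma 2.** *Let $\mathfrak p_1,\dots,\mathfrak p_Q$ be distinct prime ideals of $\mathcal O$ with residue fields $\mathbb Z/\ell_k$. Suppose $S$ meets every class modulo each $\ell_k$, and*

$$
\prod_k\ell_k>(2K\delta^2)^d\,4^p. \tag{7}
$$

*Then there is a scheme of precision $p$ with $Q$ GEMMs.*

At $F=\mathbb Q$, condition (7) is the window of Ozaki II. In general the degree multiplies only the overhead $\log(2K\delta^2)$, and the $2p$ bits are paid once.

*Proof.* Consider the lattice

$$
L=\{(2^p\sigma_1(x),\sigma_2(x),\dots,\sigma_d(x)):x\in\mathcal O\}.
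$$

Its dual consists of the vectors $(2^{-p}\sigma_1(z),\sigma_2(z),\dots,\sigma_d(z))$ with $z$ in the inverse different. A nonzero such $z$ has norm at least $\delta^{-d}$ in absolute value. By the AM–GM inequality, every nonzero dual vector has length at least $\sqrt d\,2^{-p/d}/\delta$.

Banaszczyk's transference theorem [6] states that the covering radius of a lattice in $\mathbb R^d$, times the least nonzero length in its dual, is at most $d/2$. So every point of $\mathbb R^d$ is within

$$
Z=\tfrac12\sqrt d\,\delta\,2^{p/d}
$$

of $L$. For $t\in[-1,1]$, choose $x(t)\in\mathcal O$ whose lattice vector is within $Z$ of $(2^pZt,0,\dots,0)$. Take both conversions to be

$$
\rho(t)=\sigma_1(x(t))/Z .
$$

Then $|\rho(t)-t|\le2^{-p}$. The vector of conjugates of $x(t)$ is within $Z$ of $(Zt,0,\dots,0)$, so its length is at most $2Z$.

Let $\alpha_k(t)=\beta_k(t)$ be a member of $S$ congruent to $x(t)$ modulo $\mathfrak p_k$. The $k$th output, reduced modulo $\ell_k$, is the residue modulo $\mathfrak p_k$ of

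$$
c=\sum_{h=1}^Kx(a_h)\,x(b_h).
$$

By the Cauchy–Schwarz inequality, $\sum_j|\sigma_j(c)|\le4KZ^2=dK\delta^24^{p/d}$.

Suppose two inputs give sums $c$ and $c'$ with the same residues. The norm of $c-c'$ is an integer divisible by $\prod_k\ell_k$. By AM–GM its absolute value is at most $(2K\delta^24^{p/d})^d$, so (7) forces $c=c'$. The outputs therefore determine $\sigma_1(c)/Z^2=\sum_h\rho(a_h)\rho(b_h)$. ∎

### B. Choosing the Field

We use the Golod–Shafarevich criterion with prescribed splitting [7], [8, §5], in the following form. Let $F_0$ be a real quadratic field and $\Sigma$ a finite set of its prime ideals. Consider the maximal pro-2 extension of $F_0$ that is unramified at all places, the real ones included, and in which $\Sigma$ splits completely. If its Galois group needs at least $2+2\sqrt{|\Sigma|+3}$ generators, the extension is infinite.

**Lemma 3.** *For any $\tau\ge6$ distinct odd primes and any power of two $d$, there is a totally real field of degree $d$ in which they all split completely, with $\log\delta=O(\tau\log\tau)$. The implied constant is absolute.*

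*Proof.* For $d=1$ take $\mathbb Q$. Otherwise take the first $4\tau$ primes congruent to 1 modulo 4 that are not among the given ones. Each has size $O(\tau\log\tau)$. For a subset $J$ of them, let $D_J$ be its product.

Call $J$ good if $D_J$ is a square modulo every given prime. These are $\tau$ linear conditions over $\mathbb F_2$, so the good sets form a space of dimension at least $3\tau$. Some $3\tau$ coordinates of that space can be prescribed freely, so there is a good set $I$ with $|I|\ge3\tau$.

The field $F_0=\mathbb Q(\sqrt{D_I})$ has discriminant $D_I$, and the given primes split in it. Let $\Sigma$ be the $2\tau$ prime ideals above them.

The good subsets of $I$ form a space of dimension at least $2\tau$. Their roots $\sqrt{D_J}$ generate a totally real field $E\supseteq F_0$ in which the given primes split completely. It lies in the genus field $\mathbb Q(\sqrt q:q\in I)$, so it is unramified over $F_0$. The group $\operatorname{Gal}(E/F_0)$ is elementary abelian of rank at least $2\tau-1$, and

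$$
2\tau-1\ge2+2\sqrt{2\tau+3}\qquad(\tau\ge6).
$$

The criterion gives an infinite pro-2 extension, which contains extensions of $F_0$ of every degree $2^j$. They are totally real and split the given primes completely. Being unramified, they have root discriminant $\sqrt{D_I}$. ∎

### C. Proof of Theorem 3

*Upper bound.* Let $\tau=\max\{6,\lceil\log(2K)\rceil\}=s^{o(1)}$. For large $s$ there are $\tau$ odd primes in $(s/2,s]$, and $S$ meets every class modulo each. Their fields from Lemma 3 satisfy

$$
\log(2K\delta^2)\le\eta\tau,\qquad\eta=O(\log\tau)=o(w),
$$

with $\eta$ independent of the degree.

Let $d$ be the least power of two with $d\tau(w-1-\eta)>2p$. The field of degree $d$ has $d\tau$ prime ideals above the chosen primes. Each has norm above $2^{w-1}$, so together they satisfy (7). Keeping only as many as (7) requires gives

$$
Q\le1+\frac{2p+d\log(2K\delta^2)}{w-1}.
$$

If $d=1$, the overhead $d\log(2K\delta^2)$ is $\log(2K)=o(p)$. If $d\ge2$, minimality gives $d\tau\le4p/(w-1-\eta)$, so the overhead is at most $\eta d\tau=o(p)$. In both cases $Q\le(2+o(1))p/w$.

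*Lower bound.* Take $2^p$ equally spaced points of $[-1,1]$, endpoints included. They are more than $2^{1-p}$ apart, so each conversion is injective on them.

Suppose $s^{\lceil Q/2\rceil}<2^p$. Then two of the points $t\ne t'$ agree under the first $\lceil Q/2\rceil$ tables $\alpha_k$. Likewise two points $u\ne u'$ agree under $\beta_k$ at all remaining indices. Multiply the row $(t,t',0,\dots,0)$ by the columns $(u,u',0,\dots,0)$ and $(u',u,0,\dots,0)$. The $k$th outputs differ by

$$
(\alpha_k(t)-\alpha_k(t'))(\beta_k(u)-\beta_k(u'))=0.
$$

The required results differ by $(\rho_A(t)-\rho_A(t'))(\rho_B(u)-\rho_B(u'))\ne0$, a contradiction. Hence $Q\ge2\lceil p/w\rceil-1$. ∎

## VI. Instantiation

Theorem 1 has no hidden constants, so it applies to existing formats. Both examples use part (b) at $n=2$, and cover all moduli and all forms.

*Example 2 (INT8).* Here $s=y=256$, $\pi(y)=54$ and $X<2^9<s^{4/3}$. Then (3) gives $2\log P\le\frac{32}{3}Q+486$. Kouya's 2048-bit product has $p=2076$ and $K=4096$, so $W=4165$, and it takes 879 GEMMs [2, Table 2]. The counting bound is 521. Theorem 1 gives $Q^\star\ge736$, so that configuration is within 20% of the best in the family.

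*Example 3 (FP4).* Here $s=15$ and $X=48$. Differences of members are at most 24, and the odd ones are at most 15. The members are therefore distinct modulo every prime above $y=15$. Since $15^{4/3}<48$ and $\pi(15)=6$, (3) gives $P^2\le48^{Q+6}$. For FP64 at $K=2^{14}$ we have $W=121$, so $Q^\star\ge38$. The counting bound is 31.

## VII. Related Work

### A. Bilinear Complexity

Alder and Strassen [9] proved that multiplication in an algebra of dimension $n$ with $t$ maximal ideals takes at least $2n-t$ products. Special cases are due to Fiduccia and Zalcstein [10] and to Winograd [11]. Theorem 1(a) has the same shape, with $\log_Xm$ as the dimension. Here there is no ground field, and the tables need not be linear. At a prime modulus, a bound of this kind is already in [5].

Reading a group code and its dual in opposite orders is familiar from trellis theory [12]. The lower bound in Theorem 3 is a pigeonhole version of the classical substitution argument [10]. Kaminski and Bshouty [13] used the scarcity of small irreducible polynomials to bound polynomial multiplication over finite fields. The scarcity of small primes plays that role in Theorem 2.

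### B. Residues over Larger Rings

Cozzens and Finkelstein [14] approximated data by algebraic integers and computed Fourier transforms on their residues. Chudnovsky and Chudnovsky [15] obtained more evaluation points by passing from the line to curves. Lenstra [16] and Guruswami [17] built codes from number fields, using class field towers with split primes. Bayer-Fluckiger [18] bounded covering radii of rings of integers by transference. Section V combines these ideas, and Lemma 3 is a standard construction. What the section adds is the window (7) and, with Theorem 2, the separation from the whole Ozaki II family.

## VIII. Limitations

### A. The Separation Is Asymptotic

Each embedding adds $\log(2K\delta^2)$ bits to the window, which is a large cost on 4-bit and 8-bit formats. We claim no lower count for FP64 on current hardware. We also do not decide whether 59 is least on FP4 over all moduli. Theorem 1 loses strength on alphabets with wide gaps, since $X$ measures their diameter.

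### B. Only GEMMs Are Counted

Conversion and decoding in Lemma 2 are lattice problems in dimension $d$. They are solved once per entry of the operands and of the result, and we do not bound their cost. Both constructions assume exact accumulation, with GEMM sums of magnitude up to $Ks^2/4$.

### C. Exact Integer Products Are Not Made Cheaper

The conversion of Lemma 2 can perturb an operand that Ozaki II would represent without loss. Theorem 3 therefore concerns products of precision $p$. Whether a scheme outside the family can multiply $p$-bit integer matrices exactly below the counts of Theorem 2 is left open.

## IX. Conclusion

On integer formats, in the limit (2), the extra cost of large moduli is inherent in Ozaki II. In each range $s^{n-1}\ll p\ll s^n$, Toom forms at prime moduli are optimal to leading order among all moduli, tables and weights. The cost comes from converting the operands to rational integers. When $\log K\le s^{o(1)}$, converting them to algebraic integers removes it and attains the least count of any entrywise scheme that multiplies its converted operands exactly.
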